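# Time-Optimal Steering of an Autonomous Unicycle in the Limit of Short Actuator Stroke

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unicycle is considered that rolls without slipping and is steered by a point mass moving along its axle. The control force is unrestricted, but the stroke is limited to $\varepsilon$ wheel radii. The minimum duration of a turn is determined as $\varepsilon\to0$, with the mass ratio, speed and turning angle fixed. The answer depends on the critical speed of the unicycle with locked mass. Away from this speed, the linearized model needs a time of order at least $1/\varepsilon$, and the nonlinear model is shown to be faster. Above the critical speed, the minimum time is asymptotic to an explicit constant times $\varepsilon^{-3/4}$, and it is achieved by pumping a wobble. At the critical speed, its order is $\varepsilon^{-1/3}$. Below it, the order is $\log(1/\varepsilon)$ if the yaw angle, counted with full revolutions, is a multiple of one speed-dependent angle, and $\sqrt{\log(1/\varepsilon)/\varepsilon}$ otherwise. For lane changes above the critical speed, the linear prediction is asymptotically exact.

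## I. Introduction

Electric unicycles are valued for being compact and agile. For an autonomous unicycle these qualities compete, since a narrow vehicle leaves little room for moving a steering mass sideways. It is therefore natural to ask how fast a unicycle can maneuver with a given stroke.

Feedback stabilization of a unicycle with a lateral pendulum was treated in [1]. Vizi, Orosz, Takács and Stépán [2] introduced a minimal model, in which a single force moves a point mass along the axle of a rolling wheel. They linearized it about straight rolling, designed controllers for turns and lane changes, and observed in simulations that changing lanes takes more effort when straight rolling is self-stable. The later work [3] adds a driving actuator, contact force analysis and optimized clothoid paths. Optimal control of rolling bodies with internal masses was studied numerically in [4]. We know of no earlier sharp bound on the maneuvering time of the nonlinear unicycle.

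Here such bounds are derived for the model of [2] as the stroke tends to zero. The lower bounds hold for every control force, and each is matched by a maneuver that starts and ends exactly in straight rolling. The time-optimal turns above the critical speed work by driving a mode that is uncontrollable in the linearization of [2]. The results also quantify the observation on lane changes: in the short-stroke limit, their duration is logarithmic slightly below the locked-mass critical speed, and of order $\varepsilon^{-1/2}$ above it.

Several known ideas are used. The integrability of the rolling disc goes back to Appell, Korteweg and Chaplygin [5], [6]. The view of the momentum equation as parallel transport is from [7], [8], and the removal of the actuated velocity is a standard normal form [9]. Averaging of weakly controlled oscillations is developed in [10], and the time-optimal pumping of a swing in [11]. The use of instability for reaching a target in logarithmic time is familiar from [12]. A fixed angle of turn was found for nearly falling uncontrolled bodies in [13], [14]. None of these results is needed as a black box.

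Section II presents the model, the two theorems and a reduced system whose input is the position of the mass. Turns are treated in Section III and lane changes in Section IV. Section V discusses the scope of the results.

## II. Modeling the unicycle with limited stroke

### A. Governing equations

The wheel is a uniform disc of mass $m$ and radius $R$. The point mass $m_0>0$ is at the signed distance $r$ from its center, and it is driven by the internal force $u$. The tilt and yaw angles are $\vartheta$ and $\psi$. The components $\omega_2$ and $\omega_3$ of the angular velocity are taken along the axle and along the diameter through the contact point P.

We use $m$, $R$ and $\sqrt{R/g}$ as units, and set

$$
\mu=\frac{m_0}{m},\quad M=1+\mu,\quad k=3+2\mu,\quad J_0=\tfrac54+\mu,\quad J=J_0+\mu r^2,\quad N=k+12\mu r^2 .
$$

With $h=J\dot\vartheta-\mu\dot r$ and $\mathbf w=[\omega_2\ \ \omega_3]^{\mathsf T}$, the equations of [2] become (see Appendix A)

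$$
\begin{aligned}
\dot h&=M\sin\vartheta-\mu r\cos\vartheta+\big(\tfrac k2+\mu r\tan\vartheta\big)\omega_2\omega_3-\big((\tfrac14+\mu r^2)\tan\vartheta+\mu r\big)\omega_3^2,\\
\dot{\mathbf w}&=(\mathbf A\dot\vartheta+\mathbf B\dot r)\,\mathbf w,\\
\dot\psi&=\omega_3/\cos\vartheta,\qquad \dot y_{\rm P}=(\omega_2-\omega_3\tan\vartheta)\sin\psi ,
\end{aligned}\tag{1}
$$

where $y_{\rm P}$ is the lateral position of the contact point and

$$
\mathbf A=\frac1N\begin{bmatrix}-4\mu r&-2M-8\mu r^2\\-2k&N\tan\vartheta+4\mu r\end{bmatrix},\qquad
\mathbf B=\frac1N\begin{bmatrix}0&4\mu\\0&-24\mu r\end{bmatrix}.
$$

The remaining equation gives the force:

$$
u=\mu\big(\ddot r-\ddot\vartheta-r\dot\vartheta^2-r\omega_3^2+\omega_2\omega_3+\sin\vartheta\big).\tag{2}
$$

Thus, any $C^2$ function $r(t)$ can be imposed by a continuous force.

### B. Maneuvers and minimum times

A motion is *admissible* if $u$ is integrable, $|\vartheta|<\pi/2$ and $|r|\le\varepsilon$. *Straight rolling* at speed $v>0$ is the state $\vartheta=\dot\vartheta=r=\dot r=\omega_3=0$, $\omega_2=v$. A *maneuver* is an admissible motion that starts in straight rolling with $\psi=y_{\rm P}=0$ and ends in straight rolling at the same speed.

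A *turn* by $\alpha$ is a maneuver that ends with $\psi=\alpha$, at any position. A *lane change* by $L$ ends with $\psi=0$ and $y_{\rm P}=L$. The yaw angle is a real number, not reduced modulo $2\pi$. The infima of the durations are denoted by $T_{\rm turn}$ and $T_{\rm lane}$.

Define

$$
v_{\rm c}=\sqrt{\frac Mk},\qquad \kappa=kv^2-M,\qquad \beta=\frac{\mu(J_0+\kappa)}{J_0},\qquad \gamma=\frac{16\mu v}{k}.
$$

Note that $\beta>0$, since $J_0+\kappa=\frac14+kv^2$. The speed $v_{\rm c}$ is the critical speed when the mass is locked at $r=0$. It lies between the values $1/\sqrt3$ and $1/\sqrt2$ given in [2] for the bare wheel and for the freely sliding mass.

Throughout, $\varepsilon$ is sufficiently small, and the constants in $C$, $O(\cdot)$ and $\asymp$ are independent of $\varepsilon$ and of the control. We write $\Lambda=\log(1/\varepsilon)$.

**Theorem 1.** *Fix $\mu,v,\alpha>0$ and let $\varepsilon\to0$.*

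*(a) If $v>v_{\rm c}$, then*

$$
T_{\rm turn}=\Big(\frac{\alpha}{K}\Big)^{1/4}\varepsilon^{-3/4}\big(1+O(\varepsilon^{1/4})\big),\qquad
K=\frac{8\mu Mv\beta^2}{27\pi^3k\,(J_0\kappa)^{3/2}} .
$$

*This asymptotic duration is achieved with tilt and force of size $O(\varepsilon^{1/4})$.*

*(b) If $v=v_{\rm c}$, then $T_{\rm turn}\asymp\varepsilon^{-1/3}$.*

*(c) If $v<v_{\rm c}$, let $\Psi>0$ be the angle in (18). Then $T_{\rm turn}\asymp\Lambda$ if $\alpha/\Psi$ is an integer, and $T_{\rm turn}\asymp\sqrt{\Lambda/\varepsilon}$ otherwise.*

**Theorem 2.** *Fix $\mu,v,L>0$ and let $\varepsilon\to0$. If $v>v_{\rm c}$, then*

$$
T_{\rm lane}=\big(1+o(1)\big)\sqrt{\frac{2\kappa L}{\mu v^2\varepsilon}} .
$$

*If $v<v_{\rm c}$ and $\sin\Psi\ne0$, then $T_{\rm lane}\asymp\Lambda$. The condition on $\Psi$ holds for all $v<v_{\rm c}$ sufficiently close to $v_{\rm c}$.*

### C. Reduced model

Since $\dot r$ is unbounded, we first remove it from (1). Let

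$$
\chi=\vartheta-\Theta(r),\qquad \Theta(r)=\int_0^r\frac{\mu\,ds}{J(s)} .
$$

Define the invertible matrices $\boldsymbol\Phi(\chi)$ and $\mathbf G(\chi,r)$ by

$$
\begin{aligned}
\boldsymbol\Phi'&=\mathbf A(\chi,0)\boldsymbol\Phi, & \boldsymbol\Phi(0)&=\mathbf I,\\
\partial_r\mathbf G&=\big(\mathbf A(\chi+\Theta,r)\,\Theta'+\mathbf B\big)\mathbf G, & \mathbf G(\chi,0)&=\boldsymbol\Phi(\chi).
\end{aligned}
$$

Substituting $\mathbf w=\mathbf G\mathbf c$ with $\mathbf c=[\Omega\ \ \zeta]^{\mathsf T}$ gives the exact system

$$
\dot\chi=\frac hJ,\qquad \dot h=f(\chi,r,\mathbf c),\qquad \dot{\mathbf c}=\dot\chi\,\boldsymbol\Gamma(\chi,r)\mathbf c,\qquad \dot\psi=Y(\chi,r,\mathbf c),\tag{3}
$$

where $\boldsymbol\Gamma=\mathbf G^{-1}(\mathbf A\mathbf G-\partial_\chi\mathbf G)$. Straight rolling corresponds to $\chi=h=r=0$ and $\mathbf c=\mathbf c_0=[v\ \ 0]^{\mathsf T}$. By left-right symmetry, $f$ and $Y$ are odd in $(\chi,r,\zeta)$.

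The following facts are verified in Appendix A. First,

$$
\boldsymbol\Gamma(\chi,0)=\mathbf 0,\qquad f(\chi,0,\mathbf c)=-\partial_\chi W,\qquad W(\chi,\mathbf c)=\tfrac k4\omega_2^2+\tfrac18\omega_3^2+M\cos\chi,\tag{4}
$$

with $\mathbf w=\boldsymbol\Phi(\chi)\mathbf c$. Hence the locked unicycle is a conservative system with one degree of freedom and parameter $\mathbf c$. In general, $|\dot{\mathbf c}|\le C|rh|$ on compact sets.

Second, the linear parts of $f$ and $Y$ at straight rolling are

$$
f_{\rm lin}=-\kappa\chi-\beta r+\tfrac k2v\zeta,\qquad Y_{\rm lin}=\zeta-2v\big(\chi+\mu r/J_0\big).\tag{5}
$$

Third, there is a smooth function $q$ such that

$$
\dot\zeta=r\dot\chi\,q(\chi,r,\mathbf c),\qquad q(\chi,0,\mathbf c_0)=\gamma\chi+O(\chi^2).\tag{6}
$$

Formula (5) implies

$$
\kappa Y_{\rm lin}-2vf_{\rm lin}=2\mu vr-M\zeta .\tag{7}
$$

In the linearized model, $\zeta=\omega_3+2v\vartheta$ is conserved, which is the relation between yaw rate and tilt found in [2]. Integrating (7) with $\zeta=0$ shows that every turn of the linearized model takes at least

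$$
T_{\rm lin}=\frac{|\kappa|\,\alpha}{2\mu v\,\varepsilon}.\tag{8}
$$

The cubic term in (6) will allow us to make $\zeta$ much larger than $\varepsilon$.

### D. Steady state motions and leaning turns

Let $\kappa\ne0$. For $\mathbf c$ near $\mathbf c_0$, the potential $W$ has a unique critical point $\chi_*(\mathbf c)$ near zero. It is a steady turn with centered mass. By (5) and symmetry, its tilt and yaw rate satisfy

$$
\chi_*=O(\zeta),\qquad Y_*=-\frac M\kappa\,\zeta\,\big(1+O(|\mathbf c-\mathbf c_0|)\big).\tag{9}
$$

Let $E=h^2/(2J_0)+W(\chi,\mathbf c)-W(\chi_*,\mathbf c)$. Along (3),

$$
\dot E=\dot\chi\Big[\frac J{J_0}f+\partial_\chi W+\big(\partial_{\mathbf c}W(\chi,\mathbf c)-\partial_{\mathbf c}W(\chi_*,\mathbf c)\big)\boldsymbol\Gamma\mathbf c\Big].
$$

The bracket vanishes at $r=0$ by (4). Thus, with a smooth function $e$,

$$
\dot E=r\dot\chi\,e(\chi,r,\mathbf c),\qquad e(0,0,\mathbf c_0)=-\beta.\tag{10}
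$$

Near straight rolling, the Morse lemma provides a smooth coordinate $x(\chi,\mathbf c)$ with $W(\chi,\mathbf c)-W(\chi_*,\mathbf c)=\kappa x^2/2$ and $\lambda=\partial_\chi x>0$. We also set $\nu=\sqrt{|\kappa|/J_0}$ and $z=h/(J_0\nu)$. Then

$$
E=\tfrac12\big(|\kappa|z^2+\kappa x^2\big),\qquad \lambda=1+O(\chi^2+|\mathbf c-\mathbf c_0|).
$$

The terminal conditions will be met by the following *mirroring*. Suppose that a motion starts in straight rolling and has $\dot\vartheta=\dot r=0$ at time $t_1$. Extend $\vartheta,r,\mathbf w,u$ evenly about $t_1$. The extension satisfies (1) and (2), so it is a turn by $2\psi(t_1)$ of duration $2t_1$.

**Lemma 1.** *Let $\kappa\neq0$ and $\delta>0$. There is a yaw rate $Y_\delta=2\mu v\varepsilon/(|\kappa|+2\delta)+O(\varepsilon^2)$ such that a turn by any angle $\alpha'$ can be made within the time $|\alpha'|/Y_\delta+C$. Here $C$ does not depend on $\alpha'$.*

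*Proof.* By symmetry, let $\alpha'>0$. Fix a smooth function $h_1\ge0$, compactly supported in some $(0,t_1)$, with $\int h_1=J_0$ and $|\dot h_1|\le\delta$. Since $\beta\ne0$, we can impose $h=-s\,h_1(t)$ for small $s\geq0$ by solving $f(\chi,r,\mathbf c)=\dot h$ for $r$. Then

$$
-s\le\chi\le0,\qquad \mathbf c-\mathbf c_0=O(s^2),\qquad \beta r=-\kappa\chi-\dot h+O(s^2).
$$

This is admissible for $s\le s_1=\beta\varepsilon/(|\kappa|+2\delta)$. At $t_1$ the motion is steady, with $\chi=-s+O(s^2)$. By (5), its yaw rate is $2\mu vs/\beta+O(s^2)$.

Take $s=s_1$, hold the steady state for any time, and mirror. Without holding, the angle is $O(\varepsilon)$, and holding gives all larger angles. Any smaller positive angle is obtained by decreasing $s$, by continuity. ∎

## III. Turning of the unicycle

### A. Above the critical speed

Let $\kappa>0$, $\eta=\varepsilon^{1/4}$ and $\ell=2\beta/(\pi J_0\nu)$. In this notation,

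$$
K=\frac{M\gamma\nu\ell^2}{216\,\pi\kappa}.
$$

The amplitude $a$ and the phase $\phi$ of the wobble are defined by $x=a\sin\phi$, $z=a\cos\phi$.

#### 1) Wobbling dynamics

Consider any admissible motion that starts in straight rolling and has duration $O(\eta^{-3})$. Near straight rolling, (10) gives $|\dot E|\le C\varepsilon\sqrt E$, and we also have $|\dot{\mathbf c}|\le C\varepsilon a$. Hence

$$
a=O(\varepsilon t),\qquad \mathbf c-\mathbf c_0=O(\varepsilon^2t^2),\qquad \lambda=1+O(\varepsilon^2t^2).\tag{11}
$$

Since $\varepsilon t=O(\eta)$, the motion does remain near straight rolling, and $\chi=x+O(\eta^2)$. Equations (3)–(6) give

$$
\begin{aligned}
\dot x&=\nu\lambda z+O(\varepsilon\eta),\\
\dot z&=-\nu\lambda x-\tfrac\pi2\ell r+O(\varepsilon\eta),\\
\dot\zeta&=\gamma\nu\,rxz+O(\varepsilon\eta^3).
\end{aligned}\tag{12}
$$

In particular, $\zeta=O(\eta^3)$. Whenever $a\ge\eta^2/C$, it follows that

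$$
\dot a=-\tfrac\pi2\ell r\cos\phi+O(\varepsilon\eta),\qquad \dot\phi=\nu+O(\eta).\tag{13}
$$

To find the yaw angle, expand

$$
\frac{Y(\chi,0,\mathbf c)-Y_*}{\nu\lambda}=Y_1x+Y_2x^2+Y_3x^3+O(x^4).
$$

The coefficients are smooth in $\mathbf c$, and $Y_2=O(\zeta)$ by symmetry. By (12), the derivative of

$$
\psi+Y_1z+Y_3\big(x^2z+\tfrac23z^3\big)
$$

equals $Y_*+O(\varepsilon)$. Integrating and using (9), we obtain

$$
\psi(t)=-\frac M\kappa\int_0^t\zeta\,dt+O(\eta).\tag{14}
$$

#### 2) Lower bound

Consider a turn of duration $T$. We may assume $T=O(\eta^{-3})$. Both $a$ and $\zeta$ vanish at $t=0$ and $t=T$. Put $\tilde t=t-T/2$ and $t_{\rm e}=\min\{t,T-t\}$. Integration by parts in (14) gives

$$
\alpha=\frac{M\gamma\nu}{\kappa}\,I+O(\eta),\qquad I=\int_0^T\tilde t\,rxz\,dt .\tag{15}
$$

The mean of $|\cos\phi|$ is $2/\pi$. By (13), on a time interval of length $\Delta t$ where $a\ge\eta^2$, the amplitude therefore changes by at most $\ell\varepsilon\Delta t+O(\eta^2)$. Apply this to the interval from the last time before $t$ when $a=\eta^2$, and to the interval up to the first such time after $t$. It yields

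$$
a(t)\le\ell\varepsilon t_{\rm e}+O(\eta^2).\tag{16}
$$

The same stroke has to build up the amplitude and to change $\zeta$. To account for this, introduce the multiplier

$$
p(t)=-\ell\varepsilon\min\{t_{\rm e},\,|\tilde t|/2\}
$$

and use the pointwise inequality

$$
\tilde t\,rxz\le\varepsilon|\tilde t|\,|z|\,|x-p|+\tilde t\,p\,rz .
$$

For the first term, split $[0,T]$ into intervals of length $2\pi/\nu$ and one shorter remainder. On each interval, $(x,z)$ is within $O(\eta^2)$ of a harmonic oscillation, while $a$ and $p$ vary by $O(\varepsilon)$. For a harmonic oscillation and constant $p$, the mean of $|z||x-p|$ is

$$
\frac1\pi\int_{-a}^a|\xi-p|\,d\xi\le\frac{a^2+p^2}\pi .
$$

So the first term integrates to at most $\frac\varepsilon\pi\int_0^T|\tilde t|(a^2+p^2)\,dt$, with an error $O(\varepsilon T^2\eta^3+\varepsilon T\eta^2)=O(\eta)$.

For the second term, (12) gives $\pi\ell\,rz=-\frac{d}{dt}a^2+O(\varepsilon\eta^2)$. Integrating by parts, we arrive at

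$$
I\le\frac\varepsilon\pi\int_0^T\Big[|\tilde t|\,p^2+\Big(|\tilde t|+\frac1{\ell\varepsilon}\frac{d(\tilde tp)}{dt}\Big)a^2\Big]dt+O(\eta).
$$

The coefficient of $a^2$ is zero for $t_{\rm e}>T/6$. For $t_{\rm e}<T/6$ it is $T-3t_{\rm e}>0$, so (16) can be substituted:

$$
I\le\frac{2\ell^2\varepsilon^3T^4}\pi\Big[\int_0^{1/6}\big(\tfrac32-4\tau\big)\tau^2d\tau+\int_0^{1/3}\frac{\tau^3}4d\tau\Big]+O(\eta)=\frac{\ell^2\varepsilon^3T^4}{216\,\pi}+O(\eta).
$$

By (15), $\alpha\le K\varepsilon^3T^4+O(\eta)$. This is the lower bound in Theorem 1(a).

#### 3) Optimal maneuver

The equality case suggests the amplitude profile

$$
b(\tau)=\begin{cases}\tau,&0\le\tau\le\frac16,\\[2pt] \sqrt{\frac1{12}-\frac12\big(\frac12-\tau\big)^2},&\frac16\le\tau\le\frac12 .\end{cases}
$$

Its derivative is Lipschitz and takes values in $[0,1]$. Moreover,

$$
\int_0^{1/2}\big(\tfrac12-\tau\big)\,b^2(1-b'^2)\,d\tau=\int_0^{1/3}\xi\big(\tfrac1{12}-\tfrac34\xi^2\big)d\xi=\frac1{432}.\tag{17}
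$$

Choose $\varepsilon_1\in[\varepsilon/2,\varepsilon]$ and an integer $n\asymp\eta^{-3}$, and put $T=4\pi n/\nu$.

To start the wobble, apply $r=\varepsilon_1\sin^3\nu t$ until $t_0=2\pi\lceil\eta^{-2}\rceil/\nu$. By (11), (12) and variation of constants,

$$
(z+\mathrm ix)(t_0)=\tfrac{3\pi}{16}\,\mathrm i\,\ell\varepsilon_1t_0\,\big(1+O(\eta)\big).
$$

Thus $a\asymp\eta^2$, $\phi=\pi/2+O(\eta)$ and $\zeta=O(\varepsilon)$. Keep $r=0$ until $\phi=3\pi/2$.

Next, perform $n$ full cycles of the phase. In cycle $j=0,\dots,n-1$, apply the feedback

$$
r=-\varepsilon_1\,\mathrm{sg}\Big(\frac{\cos\phi}\eta\Big)\,\mathrm{sg}\Big(\frac{\sin\phi+s_j}\eta\Big),\qquad s_j=b'\Big(\frac j{2n}\Big).
$$

Here $\mathrm{sg}$ is a fixed smooth function with values in $[-1,1]$ that vanishes near zero and equals the sign function outside $[-1,1]$. The phase depends only on the state of (3), and $r$ vanishes near the ends of each cycle. Hence $r(t)$ is well defined and smooth during the cycles.

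The substitution $\xi=\sin\phi$ gives

$$
\oint r\cos\phi\,d\phi=-4\varepsilon_1s_j+O(\varepsilon\eta),\qquad
\oint r\sin\phi\cos\phi\,d\phi=-2\varepsilon_1(1-s_j^2)+O(\varepsilon\eta).
$$

By (12) and (13), each cycle lasts $2\pi/\nu+O(\eta)$, and the values at the starts of the cycles satisfy

$$
\begin{aligned}
a_{j+1}-a_j&=\tfrac{2\pi}\nu\,\ell\varepsilon_1s_j+O(\varepsilon\eta),\\
\zeta_{j+1}-\zeta_j&=-2\gamma\varepsilon_1a_j^2(1-s_j^2)+O(\varepsilon\eta^3).
\end{aligned}
$$

Summation leads to

$$
\begin{aligned}
a_j&=\ell\varepsilon_1T\,b\big(\tfrac j{2n}\big)+O(\eta^2),\\
\zeta_j&=-\frac{\gamma\nu}\pi\ell^2\varepsilon_1^3T^3\int_0^{j/(2n)}b^2(1-b'^2)\,d\tau+O(\varepsilon).
\end{aligned}
$$

The condition $a\ge\eta^2/C$ of (13) persists by induction. Indeed, $a_j$ increases while $s_j=1$, it is of order $\eta$ afterwards, and $a$ varies by only $O(\varepsilon)$ within a cycle.

At the end, $h=r=\dot r=0$, so the motion can be mirrored. By (14) and (17), the resulting turn has the angle $K\varepsilon_1^3T^4+O(\eta)$ and the duration $T(1+O(\eta))$.

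Choose the least $n$ with $K\varepsilon^3T^4\ge\alpha+C_1\eta$, where $C_1$ is a large constant. The angle then exceeds $\alpha$ for $\varepsilon_1=\varepsilon$ and is below $\alpha$ for $\varepsilon_1=\varepsilon/2$. It is continuous in $\varepsilon_1$, because $\dot\phi>0$ at all switching phases. Therefore some $\varepsilon_1$ gives exactly $\alpha$.

It remains to bound the force. During the cycles $\dot r=O(\eta^3)$, so by (3) the first two derivatives of $x$ and $z$ are $O(a)$. This gives $\ddot\phi=O(1)$ and $\ddot r=O(\eta^2)$. During the start, $\ddot r=O(\varepsilon)$. Consequently $\vartheta$, $\dot\vartheta$, $\ddot\vartheta$ and $\omega_3$ are $O(\eta)$, and so is $u$ by (2). This completes the proof of Theorem 1(a).

The accelerations of the wheel center and the point mass are also $O(\eta)$. The ground force thus differs from the static one by $O(\eta)$, and any fixed positive friction coefficient supports this maneuver when $\varepsilon$ is small.

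### B. At the critical speed

Let $\kappa=0$, and now set $\eta=\varepsilon^{1/3}$. By symmetry, $f(\chi,0,\mathbf c_0)=O(\chi^3)$. The constants $C$ below do not depend on the small parameter $\theta>0$.

For the lower bound, let $t\le\theta/\eta$. As long as $|\chi|\le\eta$ and $|\mathbf c-\mathbf c_0|\le\varepsilon$, we have $|\dot h|\le C\varepsilon$. Hence

$$
|h|\le C\theta\eta^2,\qquad |\chi|\le C\theta^2\eta,\qquad |\mathbf c-\mathbf c_0|\le C\varepsilon\eta .
$$

For small $\theta$, the assumed bounds therefore persist and $|\psi|\le C\theta<\alpha$. Thus $T_{\rm turn}\ge\theta/\eta$.

For the upper bound, impose $h=-\theta\eta^2h_1(\eta t)$ as in the proof of Lemma 1. Then

$$
|\chi|\le\theta\eta,\qquad |r|\le C\big(|\chi|^3+|\dot h|+|\mathbf c-\mathbf c_0|\big),\qquad |\mathbf c-\mathbf c_0|\le C\theta\eta\max|r| ,
$$

which imply $|r|\le C\theta\varepsilon$. At time $t_1/\eta$ the motion is steady, with yaw rate $2v\theta\eta(1+o(1))$ and $|\psi|\le C\theta$.

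Fix $\theta$ so small that $|r|\le\varepsilon$ and $|\psi|\le\alpha/2$. Hold the steady state until $\psi=\alpha/2$, and mirror. The total time is $O(1/\eta)$, which proves Theorem 1(b).

### C. Below the critical speed

#### 1) Homoclinic turns

Let $\kappa<0$ and $W_0(\chi)=W(\chi,\mathbf c_0)$. The components of $\boldsymbol\Phi\mathbf c_0$ satisfy

$$
\omega_2'=-\frac{2M}k\omega_3,\qquad(\omega_3\cos\chi)'=-2\omega_2\cos\chi .
$$

On $(0,\pi/2)$ it follows that $\omega_2$ increases from $v$. Also $\omega_3=-2\bar\omega\tan\chi$, where the weighted mean $\bar\omega=\frac1{\sin\chi}\int_0^\chi\omega_2\cos\chi\,d\chi$ increases from $v$. Hence $W_0\to\infty$ as $\chi\to\pi/2$, and

$$
\frac{W_0'}{\sin\chi}=\frac{k\omega_2\bar\omega+\bar\omega^2\tan^2\chi}{\cos\chi}-M
$$

increases strictly from $\kappa$. So there is a unique $\chi_1\in(0,\pi/2)$ with $W_0(\chi_1)=W_0(0)$, and $W_0'(\chi_1)>0$.

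For $\mathbf c=\mathbf c_0$, the level set $\mathcal L=\{E=0\}$ in the $(\chi,h)$ plane is thus a figure eight made of two homoclinic loops. The loop with $\chi<0$ changes the yaw angle by

$$
\Psi=2\int_0^{\chi_1}\frac{|\omega_3|}{\cos\chi}\sqrt{\frac{J_0}{2\big(W_0(0)-W_0(\chi)\big)}}\;d\chi,\tag{18}
$$

and the other loop changes it by $-\Psi$.

Appendix B constructs a smooth function $S(\chi,h)$ near $\mathcal L$ with values in $\mathbb R/\Psi\mathbb Z$. It vanishes on $h=0$ near the origin, and for motions near $\mathcal L$ with $\mathbf c$ near $\mathbf c_0$ it satisfies

$$
|\dot\psi-\dot S|\le C\big(|E|+|\mathbf c-\mathbf c_0|+|r|\big).\tag{19}
$$

In particular, the integrals of $dS$ along the two loops are $\pm\Psi$.

#### 2) Lower bounds

Near straight rolling, Gronwall's inequality for (3) gives $|\chi|+|h|+|\mathbf c-\mathbf c_0|\le C\varepsilon\exp(Ct)$. Hence, for a small constant $\delta>0$,

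$$
\psi(t)=o(1),\quad y_{\rm P}(t)=o(1)\qquad\text{for }t\le\delta\Lambda .\tag{20}
$$

This shows $T_{\rm turn}\ge\delta\Lambda$ for every $\alpha>0$.

Now let $\alpha\notin\Psi\mathbb Z$, and consider a turn of duration $T$. We may assume $T\le\varepsilon^{-3/4}$. With $V=\int_0^T|h|\,dt$, equations (4) and (10) give

$$
|E|+|\mathbf c-\mathbf c_0|\le C\varepsilon V\le C\varepsilon^{1/4}.
$$

These bounds hold as long as the motion is in a fixed compact neighborhood of $\mathcal L$. They keep it within $O(\varepsilon^{1/8})$ of $\mathcal L$, so they hold throughout.

On any time interval of length $\delta\Lambda$, with $\delta$ small, Gronwall's inequality keeps the motion within $\varepsilon^{1/16}$ of a locked orbit on $\mathcal L$. Along such an orbit, $\int|h|\,dt\le2J_0\chi_1$. Therefore $V\le C(1+T/\Lambda)$.

The turn starts and ends at $S=0$, so (19) yields

$$
\operatorname{dist}(\alpha,\Psi\mathbb Z)\le C\varepsilon T(1+T/\Lambda).
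$$

Since $\varepsilon T\to0$, we conclude that $T^2\ge\Lambda/(C\varepsilon)$.

#### 3) Matching maneuvers

**Lemma 2.** *For $\mathbf c$ near $\mathbf c_0$, the steady state $(\chi,h,r)=(\chi_*(\mathbf c),0,0)$ can be left by an admissible motion that goes once around either loop, in time $O(\Lambda)$ and with $E=O(\varepsilon)$. The motion ends in another such steady state, with $|\Delta\mathbf c|\le C\varepsilon$ and $\Delta\zeta\ge\varepsilon/C$.*

*Proof.* At straight rolling, the linearization is $\dot x=\nu z$, $\dot z=\nu x-\beta r/(J_0\nu)$, which is controllable. So there are $r_1,r_2\in C_c^\infty(0,1)$ such that, for $r=s_1r_1+s_2r_2$, the map $(s_1,s_2)\mapsto(x,z)(1)$ has an invertible derivative.

The point $x=z=0$ is an equilibrium for every $\mathbf c$. By the implicit function theorem, for small fixed $\delta>0$, any two points $(x,z)$ of norm at most $2\delta\varepsilon$ can be joined admissibly in unit time. Such a transfer changes $\mathbf c$ by $O(\varepsilon^2)$.

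Transfer the state to $\pm(\delta\varepsilon,\delta\varepsilon)$, where $E=0$. With $r=0$, it follows the homoclinic loop belonging to the current $\mathbf c$. This loop persists because $W_0'(\chi_1)\neq0$. After time $O(\Lambda)$ the state reaches $\pm(\delta\varepsilon,-\delta\varepsilon)$, from where it is transferred to $(0,0)$.

To increase $\zeta$, we modify one part of the loop. By (6) and (10), $\partial_\chi(q/e)=-\gamma/\beta<0$ at $(0,0,\mathbf c_0)$. Fix a short interval on the chosen side of $\chi=0$, at positive distance from zero, where $e\ne0$ and this derivative remains negative. Let $\Xi\ge0$ be a nonzero smooth function supported inside it.

During the crossing of this interval with $\dot\chi>0$, determine $r$ from

$$
r\,e(\chi,r,\mathbf c)=\delta\varepsilon\,\Xi'(\chi).
$$

This is admissible for small $\delta$. By (10), $E=\delta\varepsilon\,\Xi(\chi)$. Hence $h$ stays away from zero, the crossing takes time $O(1)$, and afterwards $E$ is exactly zero again. Finally, $\Delta\mathbf c=O(\varepsilon)$ and

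$$
\Delta\zeta=\delta\varepsilon\int\frac qe\,\Xi'\,d\chi
=\delta\varepsilon\Big[-\int\partial_\chi\Big(\frac qe\Big)(\chi,0,\mathbf c_0)\,\Xi\,d\chi+O\big(\varepsilon+|\mathbf c-\mathbf c_0|\big)\Big]\ge\frac\varepsilon C .\qquad∎
$$

For any $\alpha>0$, apply Lemma 2 $n$ times, alternating between the loops. Here $n$ is an even integer nearest to $\theta/\sqrt{\varepsilon\Lambda}$, with $\theta>0$ fixed. Throughout, $|\mathbf c-\mathbf c_0|\le Cn\varepsilon\to0$, and at the end $\zeta\ge n\varepsilon/C$.

The contributions $\pm\Psi$ cancel. So (19) gives $|\psi|\le Cn^2\varepsilon\Lambda\le\alpha/2$ at the end, if $\theta$ is small. By (9), the final steady state has a positive yaw rate of at least $n\varepsilon/C$. Hold it until $\psi=\alpha/2$, and mirror. The duration is

$$
O\Big(n\Lambda+\frac1{n\varepsilon}\Big)=O\big(\sqrt{\Lambda/\varepsilon}\big).
$$

For $\alpha=\Psi$, use only the initial transfer in Lemma 2, toward $\chi<0$. Keep $r=0$ until $h=0$, and mirror. The mirroring point is within $O(\varepsilon^2)$ of $(-\chi_1,0)$, so by (19) this is a turn by $\Psi+O(\varepsilon\Lambda)$ in time $O(\Lambda)$. Lemma 1 removes the error in a further time $O(\Lambda)$. Repetition gives every fixed multiple of $\Psi$, and Theorem 1(c) follows.

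## IV. Lane change

### A. Above the critical speed

For the lower bound we may assume $T=O(\varepsilon^{-1/2})$. Then (11) and (6) give

$$
\chi,h=O(\varepsilon^{1/2}),\qquad \Omega-v=O(\varepsilon),\qquad \zeta=O(\varepsilon^{3/2}).
$$

Since $f$ and $Y$ are odd in $(\chi,r,\zeta)$, they differ from their linear parts by $O(\varepsilon^{3/2})$. The function $\bar\psi=\psi-2vh/\kappa$ vanishes at both ends, and (7) gives

$$
|\dot{\bar\psi}|\le2\mu v\varepsilon/\kappa+O(\varepsilon^{3/2}).
$$

In particular $\psi=O(\varepsilon^{1/2})$, so $\dot y_{\rm P}=v\psi+O(\varepsilon^{3/2})$. Moreover, $\int_0^Th\,dt=\int_0^T\mu r^2\dot\chi\,dt=O(\varepsilon^2)$. Therefore

$$
L=v\int_0^T\bar\psi\,dt+o(1)\le\frac{\mu v^2}{2\kappa}\,\varepsilon T^2+o(1).
$$

Without the error term, this is also the bound of the linearized model.

For the upper bound, take the turn of Lemma 1 with $s=s_1$ and duration $T/2\asymp\varepsilon^{-1/2}$, followed by its left-right reflection. Then $\psi=Y_\delta\min\{t,T-t\}+O(\varepsilon)$, and the lateral displacement is $vY_\delta T^2/4+o(1)$. The displacement is continuous in $T$, so it equals $L$ for some $T=(2+o(1))\sqrt{L/(vY_\delta)}$. Letting $\delta\to0$ after $\varepsilon\to0$ proves the first part of Theorem 2.

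### B. Below the critical speed

The lower bound is (20). For the upper bound, make four turns by $\Psi,-\Psi,-\Psi,\Psi$. They take time $O(\Lambda)$ and displace the contact point by $O(\Lambda)$. After the first and the third turn, straight rolling has the lateral speeds $\pm v\sin\Psi\neq0$. A straight segment of duration $O(\Lambda)$ at one of these places makes the displacement exactly $L$.

To check the condition on $\Psi$, use the expansions

$$
\omega_2=v\Big(1+\frac{2M}k\chi^2\Big)+O(\chi^4),\qquad \omega_3=-2v\Big(\chi+\frac{2M+k}{3k}\chi^3\Big)+O(\chi^5).
$$

They give $W_0'=\kappa\chi+\kappa_3\chi^3+O(\chi^5)$, where $\kappa_3=v_{\rm c}^2(31+22\mu)/6$ at $v=v_{\rm c}$. As $v\uparrow v_{\rm c}$, we thus have $\chi_1\to0$ and, uniformly on $[0,\chi_1]$,

$$
W_0(0)-W_0(\chi)=\tfrac14\kappa_3\chi^2(\chi_1^2-\chi^2)\big(1+o(1)\big).
$$

Substitution into (18) yields

$$
\Psi\to2\pi\sqrt{\frac{15+12\mu}{31+22\mu}}\in(\pi,2\pi),
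$$

which completes the proof of Theorem 2.

## V. Conclusion

The short-stroke order of the minimum turning time was determined for every fixed mass ratio, positive speed and positive angle. Above the critical speed, the leading constant was found as well. The optimal maneuver spends its first sixth building up a wobble, and then uses the wobble to tilt the wheel on average far more than the offset mass could by leaning alone.

For the parameters of [2] ($m=10$ kg, $m_0=5$ kg, $R=0.3$ m), the locked-mass critical speed is about $1.05$ m/s, and $\Psi$ tends to $\sqrt2\,\pi\approx255^\circ$ as this speed is approached from below. For a $90^\circ$ turn at $5$ m/s, the leading term in Theorem 1(a) is about $1.06\,\varepsilon^{-3/4}$ s, whereas the linear bound (8) is about $3.06\,\varepsilon^{-1}$ s.

The results are asymptotic. No explicit range of $\varepsilon$ is claimed, and the estimates are not uniform near the critical speed. The maneuvers below the critical speed involve finite tilt, and there rolling is assumed rather than derived from a friction bound. Dissipation and robustness were not considered. Below the critical speed, the minimum time for a heading prescribed only modulo $2\pi$ remains open in general, and we expect it to depend on the arithmetic of $\Psi/\pi$.

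## Appendix A. Derivation of the reduced model

With $\omega_1=\dot\vartheta$ and $\sigma=\dot r-\dot\vartheta$, the Appell equations of [2] read

$$
\begin{aligned}
(\tfrac54+\mu r^2)\dot\omega_1&=-\mu r\omega_1^2-2\mu r\omega_1\sigma-(\tfrac14+\mu r^2)\omega_3^2\tan\vartheta+(\tfrac32+\mu r\tan\vartheta)\omega_2\omega_3-\mu r\cos\vartheta+\sin\vartheta+u,\\
\mu\dot\sigma&=\mu\big(r\omega_1^2+r\omega_3^2-\omega_2\omega_3-\sin\vartheta\big)+u,\\
N\dot\omega_2&=-4\mu r\omega_1\omega_2+2(\mu-1-4\mu r^2)\omega_1\omega_3+4\mu\omega_3\sigma,\\
N\dot\omega_3&=-2k\omega_1\omega_2+(N\tan\vartheta-20\mu r)\omega_1\omega_3-24\mu r\omega_3\sigma .
\end{aligned}
$$

In the arXiv text of [2], the term $-20\mu r$ is printed without its factor $\omega_1\omega_3$. The form above follows from the acceleration energy given there and agrees with the Jacobian given there.

The second equation is (2), and the last two give the equation for $\mathbf w$. Differentiating $h=(\frac54+\mu r^2)\omega_1-\mu\sigma$ gives the first equation of (1).

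In the variables $(\chi,r)$ we have $\dot{\mathbf w}=\big(\mathbf A\dot\chi+(\mathbf A\Theta'+\mathbf B)\dot r\big)\mathbf w$. The definition of $\mathbf G$ cancels the term with $\dot r$, and the definition of $\boldsymbol\Phi$ gives $\boldsymbol\Gamma(\chi,0)=\mathbf 0$. Also,

$$
\partial_\chi W=-\tfrac k2\omega_2\omega_3+\tfrac14\omega_3^2\tan\chi-M\sin\chi,
$$

which proves (4).

To first order at straight rolling,

$$
\vartheta=\chi+\mu r/J_0,\qquad \omega_3=\zeta-2v\vartheta,\qquad \dot h=M\vartheta-\mu r+\tfrac k2v\omega_3 .
$$

This proves (5).

Differentiating $\mathbf A\mathbf G-\partial_\chi\mathbf G$ with respect to $r$ at $r=0$, the terms containing $\Theta'$ cancel, and

$$
\partial_r\boldsymbol\Gamma(\chi,0)=\boldsymbol\Phi^{-1}\big(\partial_r\mathbf A+\mathbf A\mathbf B-\mathbf B\mathbf A\big)\boldsymbol\Phi
=\frac{4\mu}k\,\boldsymbol\Phi^{-1}\begin{bmatrix}1&-\tan\chi\\0&-1\end{bmatrix}\boldsymbol\Phi .
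$$

Since

$$
\boldsymbol\Phi=\mathbf I+\chi\begin{bmatrix}0&-2M/k\\-2&0\end{bmatrix}+O(\chi^2),
$$

the lower left entry of $\partial_r\boldsymbol\Gamma(\chi,0)$ is $16\mu\chi/k+O(\chi^2)$. This proves (6).

## Appendix B. Yaw angle near the homoclinic loops

Take first $r=0$ and $\mathbf c=\mathbf c_0$. At a point of $\mathcal L$, define $S$ as the yaw angle accumulated along its orbit since $t=-\infty$, modulo $\Psi$.

Near the origin, $\mathcal L=\{z=\pm x\}$ and $\dot x=\nu\lambda z$. Write $Y=\nu\lambda\,x\,Q(x)$ with a smooth function $Q$. On all four branches,

$$
S=\pm\int_0^xQ(\xi)\,d\xi=z\int_0^1Q(\tau x)\,d\tau \pmod\Psi .
$$

The last expression extends $S$ smoothly to a neighborhood of the origin, and it vanishes at $z=0$. Elsewhere $\mathcal L$ is a smooth curve, and $S$ can be extended as a constant along its normals. The two extensions agree on $\mathcal L$, so their local real lifts can be joined by a cutoff function.

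The difference between $Y$ and the derivative of $S$ along the locked flow is smooth and vanishes on $\mathcal L$. It is $O(|E|)$ away from the origin, because $dE\ne0$ there. Near the origin it vanishes on both lines $z=\pm x$, so two applications of Hadamard's lemma show that it is a smooth multiple of $z^2-x^2=2E/|\kappa|$.

For general $r$ and $\mathbf c$, the $(\chi,h)$ vector field, $Y$ and $E$ all change by $O(|r|+|\mathbf c-\mathbf c_0|)$. This gives (19).
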